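# Structural Uncertainty or Calibration: A Trade-off for Bayesian Counterfactual Prediction in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When several causal graphs explain the same observational distribution, Bayesian counterfactual prediction is expected to spread its mass over the outcomes they imply. We show that, in fully observed additive noise models (ANMs), this expectation conflicts with calibrated inference within each graph.

Fix any distribution generated by Gaussian-noise ANMs on two different graphs. Take any Gaussian-noise prior whose posterior under each graph contracts faster than $n^{-1/4}$. We prove that two quantities asymptotically sum to at most one: the probability that the log posterior odds lie in a given bounded interval, and the worst local coverage of credible intervals. For general noise with positive densities and finite Fisher information, the same contraction and the Bernstein–von Mises property force the log odds to diverge.

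We verify these conditions for squared-exponential and sufficiently smooth Matérn priors, with fixed hyperparameters and Gaussian noise whose scale ranges over a compact interval. At every Gaussian distribution with conditional standard deviations inside that interval, the counterfactual posterior collapses to a point mass. In the six-graph benchmark of Han et al. (2026), a label-symmetric prior of this kind becomes certain of a wrong outcome with limiting probability at least $1/2$.

## 1 Introduction

An individual counterfactual depends on the causal graph, and observational data need not determine the graph. ANMs remove much of this ambiguity (Peters et al., 2014), but not all of it. Linear Gaussian models are the familiar exception, and there are nonlinear exceptions too. In such cases, a predictor should report that several outcomes remain possible.

Bayesian averaging over graphs is a natural way to do so. Han et al. (2026) make this average the target of their amortized predictor CAFE. They prove that, almost surely under the prior, it converges to a mixture with one point mass for each compatible graph. They test CAFE on six equivalent linear Gaussian models, against a mixture with weights $1/2$, $1/3$ and $1/6$ derived from symmetry.

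However, a statement that holds almost surely under the prior does not cover a specified distribution of prior probability zero. A flexible prior may give probability zero to all the non-identifiable distributions of interest. Symmetry does not close this gap, since it fixes only the *expected* posterior weights. We therefore ask whether Bayesian averaging retains structural uncertainty at a given non-identifiable distribution. We make three contributions.

1. **A trade-off.** For every Gaussian-noise prior with contraction rate $o(n^{-1/4})$, the probability of keeping two compatible graphs in play is asymptotically at most the worst local miscoverage of its credible intervals (Section 4.1). The prior is otherwise arbitrary, and the true mechanisms may be nonlinear.
2. **Collapse for general noise.** With the same contraction and any regular noise model, the Bernstein–von Mises property implies that the posterior discards one of any two compatible graphs (Section 4.2).
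3. **Consequences for standard priors.** For the Gaussian process priors of Section 4.3, the counterfactual posterior collapses at Gaussian distributions. Prior mass on exactly affine mechanisms, which CAFE's prior includes, repairs the six-graph benchmark. It does not repair a simple nonlinear variant (Section 4.4).

## 2 Problem Setup

**Notations.** The data $D_n$ are $n$ independent copies $V^{(1)},\dots,V^{(n)}$ of $V=(V_1,\dots,V_d)\sim P_0$. All distributions have positive densities on $\mathbb R^d$, and $h(P,Q)^2=\int(\sqrt p-\sqrt q)^2$. Unmarked norms and inner products refer to $L^2(P_0)$. Orthogonal complements are taken among centered functions. We write $P\psi=\int\psi\,dP$ and

$$
Z_n(s)=\frac1{\sqrt n}\sum_{r=1}^n\big(s(V^{(r)})-P_0s\big),\qquad \eta_\psi(P)=\sqrt n\,(P\psi-P_0\psi).
$$

**Assumption 1 (Regular ANMs).** For a directed acyclic graph (DAG) $G$,

$$
V_i=f_i(V_{\mathrm{pa}_G(i)})+U_i,\qquad i=1,\dots,d.
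$$

The noises are independent and have positive, absolutely continuous densities with finite Fisher information.

A graph is *compatible* with $P_0$ if an ANM on that graph, in the class under consideration, induces $P_0$.

**Counterfactual prediction.** A prior consists of weights $\Pi(G)>0$ and distributions $\Pi_G$ over the ANMs $\theta$ on each graph. Then $\Pi(G\mid D_n)\propto\Pi(G)\Lambda_G$, where

$$
\Lambda_G(D_n)=\int\prod_{r=1}^n\frac{p_\theta}{p_0}(V^{(r)})\,\Pi_G(d\theta)
$$

is the *evidence*. Let $\mathcal Y(v,t;G,\theta)$ be the outcome under $\mathrm{do}(T=t)$ of an individual with factual state $v$. The target of Han et al. (2026) is

$$
p^\star(\cdot\mid v,t,D_n)\ \propto\ \sum_G\Pi(G\mid D_n)\int\delta_{\mathcal Y(v,t;G,\theta)}\;p_\theta(v)\,\Pi_G(d\theta\mid D_n).\tag{1}
$$

For two compatible graphs $G\ne G'$, put $F_n=\log(\Lambda_G/\Lambda_{G'})$. Both graphs can carry appreciable weight only while $F_n$ stays bounded.

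**Assumption 2 (Contraction).** For some $\varepsilon_n=o(n^{-1/4})$, the ball $B_n=\{P:h(P,P_0)\le\varepsilon_n\}$ satisfies $\Pi_G(B_n\mid D_n)\to1$ in probability.

This is the usual rate requirement of semiparametric inference.

**Calibration.** For a compatible graph, let $s_i=-(\log p_{U_i})'(U_i)$. The *tangent space* $\mathcal T_G$ is the closed span of the functions

$$
s_i\,a(V_{\mathrm{pa}_G(i)})\quad(a\in L^2)\qquad\text{and}\qquad b(U_i)\quad(b\in\mathcal N_i).
$$

Here $\mathcal N_i$ is the space of scores of the noise model. It may be any closed space of centered, square-integrable functions of $U_i$, so nonparametric noise is allowed. For Gaussian noise of unknown scale it is spanned by $u_i^2-1$, where $u_i$ is the standardized noise. Let $\mathsf P_G$ be the orthogonal projection onto $\mathcal T_G$.

A *test class* $\mathcal D$ is a linear space of bounded functions that contains the constants and is dense in $L^2(P_0)$.

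**Definition 1 (Bernstein–von Mises property).** The prior $\Pi_G$ is *calibrated* on $\mathcal D$ if, for each $\psi\in\mathcal D$, the bounded-Lipschitz distance between the posterior law of $\eta_\psi$ and $N\big(Z_n(\mathsf P_G\psi),\|\mathsf P_G\psi\|^2\big)$ tends to zero in probability.

For Gaussian noise we also use a criterion that involves only coverage. Let $(f_i^0,\sigma_i^0)$ be the mechanisms and noise scales of $P_0$ on a compatible graph $H$. A *local sequence* $P_n$ on $H$ has mechanisms $f_i^0+\sigma_i^0a_i/\sqrt n$ and scales $\sigma_i^0e^{c_i/\sqrt n}$, for bounded functions $a_i$ of the parents and constants $c_i$.

Let $I_n(H,\psi)$ be the equal-tailed $(1-\alpha)$ credible interval for $P\psi$ under $\Pi_H(\cdot\mid D_n)$. Define

$$
\mathrm{cov}_\alpha=\inf\ \liminf_{n\to\infty}P_n^{\otimes n}\big(P_n\psi\in I_n(H,\psi)\big).
$$

The infimum runs over $H\in\{G,G'\}$, over $\psi\in\mathcal D$ with $\mathsf P_H\psi\neq0$, and over local sequences on $H$. Thus each interval is computed with the correct graph. If both priors are calibrated, Le Cam's third lemma gives $\mathrm{cov}_\alpha=1-\alpha$.

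## 3 Method

The evidence of an arbitrary nonparametric prior has no usable expansion. We instead determine how it changes when about $\sqrt n$ observations are redrawn. All proofs are in Appendix A.

### 3.1 Perturbing the sample

**Lemma 1.** Let $\Psi$ be a finite set of bounded centered functions. For large $n$, one can couple $D_n$ with samples $D_n^\psi\sim((1+\psi/\sqrt n)P_0)^{\otimes n}$, $\psi\in\Psi$, with the following properties.

(i) For every $s\in L^2(P_0)$, passing from $D_n$ to $D_n^\psi$ increases $Z_n(s)$ by $\langle s,\psi\rangle+o_P(1)$.

(ii) For every $\Pi_G$ satisfying Assumption 2, there are random probability measures $\pi_n$ on the ANMs on $G$ in $B_n$ such that

$$
\log\Lambda_G(D_n^\psi)-\log\Lambda_G(D_n)=\log\pi_n(e^{\eta_\psi})+o_P(1).
$$

(iii) In total variation, $\Pi_G(\cdot\mid D_n)$ is within $o_P(1)$ of $\pi_n$, and $\Pi_G(\cdot\mid D_n^\psi)$ is within $o_P(1)$ of $\pi_n^\psi\propto e^{\eta_\psi}\pi_n$.

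Posterior spread within a graph therefore makes its evidence sensitive to the sample.

### 3.2 Separating the graphs

These sensitivities could still cancel in the odds. The next lemma rules that out, without requiring a classification of non-identifiable ANMs.

**Lemma 2.** Under Assumption 1, if $G\ne G'$ are compatible with $P_0$, then $\mathsf P_G-\mathsf P_{G'}$ is not a compact operator.

## 4 Results

We address four questions. What does it cost to retain structural uncertainty? What happens under calibrated priors? Which standard priors are affected? How can the uncertainty be restored?

### 4.1 The cost of structural uncertainty

**Theorem 1 (Trade-off).** Let $P_0$ be induced by Gaussian-noise ANMs on two graphs $G\ne G'$. Let $\Pi_G,\Pi_{G'}$ be any priors on Gaussian-noise ANMs that satisfy Assumption 2. Let $\mathcal D$ be the class of all bounded functions; if $P_0$ is Gaussian, it may instead be the trigonometric polynomials. Then, for every $K>0$, every $\alpha\in(0,1)$ and every real sequence $(b_n)$,

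$$
\limsup_{n\to\infty}P_0^{\otimes n}\big(|F_n-b_n|\le K\big)+\mathrm{cov}_\alpha\ \le\ 1 .
$$

In particular, if the log odds are bounded in probability, then credible intervals of every level have worst local coverage zero. If credible intervals attain their nominal coverage at every level, then $|F_n|\to\infty$ in probability. Because $b_n$ is arbitrary, deterministic reweighting of the graphs cannot help.

### 4.2 Collapse under calibration

**Theorem 2 (General noise).** Under Assumption 1, let $G\ne G'$ be compatible with $P_0$. Suppose that $\Pi_G$ and $\Pi_{G'}$ satisfy Assumption 2 and are calibrated on a common test class. Then $|F_n-b_n|\to\infty$ in probability for every real sequence $(b_n)$. Consequently,

$$
\min\{\Pi(G\mid D_n),\Pi(G'\mid D_n)\}\to0\quad\text{in probability}.
$$

Both graphs fit $P_0$ exactly, yet the posterior rejects at least one of them.

### 4.3 Counterfactual prediction under Gaussian process priors

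**The prior.** Given $G$, all mechanisms and noise scales are independent.

- A mechanism with $k\ge1$ parents is a centered Gaussian process (GP) on $\mathbb R^k$. Its kernel is squared exponential, or Matérn with smoothness $\nu>k$, with fixed hyperparameters.
- A root mechanism is a nondegenerate centered Gaussian constant.
- Each noise is $N(0,\sigma_i^2)$, where $\sigma_i$ has a continuous positive density on a compact interval $I\subset(0,\infty)$.

**Proposition 1 (GP priors are calibrated).** Let $P_0$ be induced by a Gaussian-noise ANM on $G$ with noise scales in the interior of $I$. The GP prior $\Pi_G$ satisfies Assumption 2 and is calibrated on $\mathcal D$ in each of the following cases.

(a) $P_0$ is Gaussian, and $\mathcal D$ is the class of trigonometric polynomials.

(b) All kernels are Matérn, the true mechanisms have bounded derivatives of every positive order, and $\mathcal D=\mathbb R+C_c^\infty(\mathbb R^d)$.

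For a graph $G$ compatible with a Gaussian $P_0$, let $y_G^t$ be the counterfactual outcome in the corresponding linear model.

**Theorem 3 (Counterfactual collapse).** Use the GP prior on all DAGs on $d$ nodes. Let $P_0$ be any Gaussian distribution whose conditional standard deviations $\mathrm{sd}(V_i\mid V_S)$, $i\notin S$, lie in the interior of $I$. Let $\hat G_n$ maximize $\Pi(G\mid D_n)$.

Then $\hat G_n$ is compatible with probability tending to one, and $\Pi(\hat G_n\mid D_n)\to1$ in probability. For every $v$ and $t$, the bounded-Lipschitz distance between $p^\star(\cdot\mid v,t,D_n)$ and $\delta_{y^t_{\hat G_n}}$ tends to zero in probability.

**Observationally equivalent models.** In the benchmark of Han et al. (2026), $(T,X,Y)$ is centered Gaussian with unit variances and correlations $1/2$. The compatible graphs are the six complete DAGs. For $v=(t_{\rm f},x,y)$, their reference distribution is

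$$
\mu=\tfrac12\delta_y+\tfrac13\delta_{y+(t-t_{\rm f})/2}+\tfrac16\delta_{y+(t-t_{\rm f})/3}.
$$

**Corollary 1.** In this example, let the prior of Theorem 3 be invariant under relabeling the variables, and let $t\ne t_{\rm f}$. Then $p^\star(\cdot\mid v,t,D_n)$ converges in law to the random point mass $\delta_A$, where $A\sim\mu$. Depending on which model generated the data, $A$ is wrong with probability $1/2$, $2/3$ or $5/6$. Almost surely, $\limsup_n\Pi(G\mid D_n)=1$ for each of the six graphs.

So $\mu$ describes how the prediction varies across datasets. On a typical large dataset, the posterior reports almost no uncertainty.

### 4.4 Restoring structural uncertainty

The *affine–GP prior* makes each non-root mechanism affine with a fixed probability in $(0,1)$, and draws it from the GP otherwise. The affine coefficients have a bounded, continuous, positive density.

**Proposition 2.**

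(a) Let $P_0$ be as in Theorem 3, with no conditional independences. Under the affine–GP prior, the weights of the complete DAGs converge in probability to positive constants.

(b) Let $T=\sin X+U_T$ and $Y=T+\cos X+U_Y$, where $X,U_T,U_Y$ are independent standard normals. The complete DAGs with orders $(X,T,Y)$ and $(X,Y,T)$ are compatible, and give the outcomes $y+t-t_{\rm f}$ and $y$. Use the affine–GP prior with Matérn kernels and $[1/\sqrt2,\sqrt2]$ in the interior of $I$. Then the smaller of these two graphs' weights tends to zero in probability.

(c) In the setting of Theorem 3, the tempered weights proportional to $\Pi(G)\Lambda_G^{1/\sqrt n}$ converge in probability to the graph prior conditioned on compatibility.

By Theorem 1, the prior in (a) has $\mathrm{cov}_\alpha=0$, whereas the GP prior has $\mathrm{cov}_\alpha=1-\alpha$ on trigonometric polynomials. Both ends of the trade-off thus occur. Part (c) leaves the calibrated within-graph posteriors unchanged. It meets both goals by departing from Bayes' rule for the graph.

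## 5 Conclusion

For Gaussian-noise ANM priors with contraction rate $o(n^{-1/4})$, retaining several compatible graphs is incompatible with nominal local coverage at every level. Standard GP priors keep the coverage and lose the structural uncertainty, so an amortized predictor that reproduces their posterior inherits the collapse.

Our statements are asymptotic and give no rate of collapse. They do not analyze the trained CAFE network or its exact prior. They also leave open unrestricted conditional densities, for which Markov equivalent graphs have the same tangent space.

## Appendix A: Proof

Constants $C$ may change from line to line.

### A.1 Proof of Lemma 1

Choose $M>\max_{\psi\in\Psi}\|\psi\|_\infty$. Mark each observation independently with probability $M/\sqrt n$. The number of marks is $m=M\sqrt n+O_P(n^{1/4})$. Form $D_n^\psi$ by redrawing the marked observations from $Q=(1+\psi/M)P_0$. This sample has the required law, and the law of large numbers gives (i).

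The log likelihood ratio of this law to $P_0^{\otimes n}$ is $Z_n(\psi)-\|\psi\|^2/2+o_P(1)$. The two laws are therefore mutually contiguous.

Define a finite measure from the unmarked observations:

$$
\nu(dP)=1_{B_n}(P)\prod_{r\text{ unmarked}}\frac p{p_0}(V^{(r)})\;\Pi_G(dP).
$$

Define $\nu_0$ and $\nu_\psi$ in the same way from all of $D_n$ and $D_n^\psi$. Write $|\cdot|$ for the total variation norm, and set $\pi_n=\nu/|\nu|$.

Fix $P\in B_n$, and let $\rho=p/p_0$ and $a=Q\rho=1+P\psi/M$. Then $|a-1|\le2\varepsilon_n$. Uniformly on $B_n$,

$$
m\log a=\eta_\psi+(m-M\sqrt n)(a-1)+O(m\varepsilon_n^2)=\eta_\psi+o_P(1).
$$

Since $Q\le2P_0$, we have $h(\rho Q/a,Q)\le C\varepsilon_n$. The product of $\rho/a$ over the redrawn observations is the likelihood ratio of $(\rho Q/a)^{\otimes m}$ to $Q^{\otimes m}$. Its mean absolute deviation from $1$ is therefore at most $C\sqrt m\,\varepsilon_n=o_P(1)$.

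Condition on the marks and the unmarked observations, and integrate this bound against $a^m\nu$. Markov's inequality gives

$$
|\nu_\psi-e^{\eta_\psi}\nu|=o_P(1)\,|e^{\eta_\psi}\nu|.
$$

The same argument with $Q=P_0$ gives $|\nu_0-\nu|=o_P(1)|\nu|$. By Assumption 2 and contiguity, both posteriors give $B_n$ mass $1-o_P(1)$. Taking total masses proves (ii), and normalizing proves (iii). ∎

### A.2 Proof of Lemma 2

We work in complex $L^2(P_0)$. The scores of different nodes are martingale differences in a topological order. Hence $\mathsf P_G=\sum_i(\mathsf A_i+\mathsf B_i)$ is a sum of mutually orthogonal projections, where

$$
\mathsf A_ig=s_i\,\mathbb E[s_ig\mid V_{\mathrm{pa}_G(i)}]/\mathbb Es_i^2
$$

and the range of $\mathsf B_i$ consists of functions of $U_i$. Primes refer to $G'$.

For $g\in L^2$, put $g_\omega=g\,e^{\mathrm i\omega V_j}$. As $\omega\to\infty$, $g_\omega\to0$ weakly, and

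$$
\|\mathsf A_ig_\omega\|\to0\ \text{ if }j\notin\mathrm{pa}_G(i),\qquad\|\mathsf B_ig_\omega\|\to0\ \text{ if }j\ne i.\tag{2}
$$

Indeed, in these two cases $V_j$ has a conditional density given $V_{\mathrm{pa}_G(i)}$ or given $U_i$, respectively. For the second case, note that $V\mapsto(V_{-i},U_i)$ preserves Lebesgue measure. The Riemann–Lebesgue lemma and dominated convergence then give (2).

Suppose that $\mathsf P_G-\mathsf P_{G'}$ is compact, so that $\|(\mathsf P_G-\mathsf P_{G'})g_\omega\|\to0$. We prove $G=G'$ by induction on $d$. Let $i$ be a sink of $G$.

*The node $i$ is a sink of $G'$.* Suppose it has a child $l$ in $G'$. Take $j=i$ and $g=s_l'\,a(V_i)$ with $a$ bounded. Then $g_\omega\in\mathcal T_{G'}$, so (2) gives $\|g_\omega-\mathsf B_ig_\omega\|\to0$. Thus $|g|=|g_\omega|$ is a function of $U_i$.

Taking $a=1$ and $a=1_{(-\infty,c]}$ shows that $E=\{s_l'\ne0\}$ and all the events $E\cap\{V_i\le c\}$ are determined by $U_i$. Now $P_0(E)>0$, and $V_i-U_i$ is independent of $U_i$. It follows that $V_i-U_i$ is constant.

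Functions of $U_i$ are therefore functions of $V_i$. Taking $a=1$ and multiplying by $e^{-\mathrm i\omega V_i}$ shows that $s_l'$ is a function of $V_i$. This is impossible, since $s_l'$ is nonzero, centered and independent of $V_i$.

*The parents of $i$ agree.* Suppose $j\in\mathrm{pa}_G(i)\setminus\mathrm{pa}_{G'}(i)$, and take $g=s_i$. Then $g_\omega\in\mathcal T_G$. It is orthogonal to all functions of $V_{-i}$, including the $G'$-scores of every other node. By (2), $\mathsf P_{G'}g_\omega\to0$, contradicting compactness. The reverse inclusion follows by symmetry.

On functions of $V_{-i}$, the two projections restrict to those of the models with $i$ deleted. Their difference remains compact, so the induction applies. ∎

### A.3 Two facts about Gaussian noise

Fix a compatible graph $G$. Describe a Gaussian-noise ANM $P$ on $G$ by

$$
g_i=(f_i-f_i^0)/\sigma_i^0,\qquad\kappa_i=\log(\sigma_i/\sigma_i^0).
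$$

Put $\bar g_i=g_i1_{\{|g_i|\le1\}}$ and $w_i=\min(1,|g_i|+|\kappa_i|)$.

**Lemma 3.** (a) We have $h(P,P_0)\asymp\sum_i\|w_i\|$. When this distance is small enough,

$$
\Big\|\frac p{p_0}-1-\sum_i\big(u_i\bar g_i+(u_i^2-1)\kappa_i\big)\Big\|_{L^1(P_0)}\le C\,h(P,P_0)^2.\tag{3}
$$

In particular, for bounded $\psi\in\mathcal T_G^\perp$, we have $\eta_\psi\to0$ uniformly over these ANMs in $B_n$.

(b) Bounded functions in $\mathcal T_G^\perp$ are dense in $\mathcal T_G^\perp$. If $P_0$ is Gaussian, the same holds for trigonometric polynomials.

*Proof.* (a) Order the nodes topologically. Let $\rho_i$ be the conditional density ratio at node $i$, and let $R_i=\rho_1\cdots\rho_i$. The marginal distance $h_i=\|\sqrt{R_i}-1\|$ is at most $h(P,P_0)$.

The Hellinger and $L^1$ distances between $N(g_i,e^{2\kappa_i})$ and $N(0,1)$ are both comparable to $w_i$. In the identity

$$
\sqrt{R_i}-1=\sqrt{\rho_i}\,(\sqrt{R_{i-1}}-1)+(\sqrt{\rho_i}-1),
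$$

the first term on the right has norm $h_{i-1}$. The triangle inequality gives the first claim.

For $|\kappa_i|\le1$, Taylor's theorem bounds the conditional $L^1$ norm of $\rho_i-1-u_i\bar g_i-(u_i^2-1)\kappa_i$ by $Cw_i^2$. The bound is trivial where $|g_i|>1$. Moreover,

$$
R_d-1-\sum_i(\rho_i-1)=\sum_i(R_{i-1}-1)(\rho_i-1).
$$

Since $|R-1|\le2|\sqrt R-1|+(\sqrt R-1)^2$, the $i$th term has $L^1$ norm at most $C(h_{i-1}\|w_i\|+h_{i-1}^2)$. This proves (3).

(b) For a standard normal $u$, choose a multiple $\beta_1$ of $\sin$ with $\mathbb E[u\beta_1(u)]=1$. Choose a multiple $\beta_2$ of $\cos-e^{-1/2}$ with $\mathbb E[(u^2-1)\beta_2(u)]=1$. Define

$$
\mathsf J\psi=\psi-P_0\psi-\sum_i\Big(\beta_1(u_i)\,\mathbb E[u_i\psi\mid V_{\mathrm{pa}_G(i)}]+\beta_2(u_i)\,\mathbb E[(u_i^2-1)\psi]\Big).
$$

By parity and orthogonality of martingale differences, $\mathsf J$ maps $L^2$ continuously into $\mathcal T_G^\perp$ and fixes that space. It preserves boundedness. For Gaussian $P_0$ it also preserves trigonometric polynomials. Both classes are dense in $L^2$, which proves the claim. ∎

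### A.4 Proof of Theorem 1

Let $A_n$ be the set of samples with $|F_n-b_n|\le K$. Pass to a subsequence along which $P_0^{\otimes n}(A_n)$ tends to its upper limit $q$. Fix $\gamma\in(0,1)$.

**Step 1: a direction that hardly changes the probability of $A_n$.** Write

$$
\mathsf P_G-\mathsf P_{G'}=\mathsf P_G(1-\mathsf P_{G'})-(1-\mathsf P_G)\mathsf P_{G'}.
$$

By Lemma 2, after exchanging the graphs if necessary, $\mathsf P_G$ is not compact on $\mathcal T_{G'}^\perp$. Hence there is $c>0$ such that, for every $N$, this space contains orthonormal $\psi_1,\dots,\psi_N$ with $\|\mathsf P_G\psi_a\|>c$. By Lemma 3(b) and Gram–Schmidt, we may take them in $\mathcal D$.

Set $M=2K+2+\log(8/\alpha)$, and choose an integer $L>\max\{2/\gamma,(M+1)/c^2\}$. For $L<j\le2L$, let

$$
R_{j,a}=\prod_r\big(1+j\psi_a(V^{(r)})/\sqrt n\big).
$$

For fixed $j$, the variables $R_{j,a}-1$ are orthogonal and have second moments at most $e^{j^2}$. Bessel's inequality gives

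$$
\sum_{j=L+1}^{2L}\sum_{a=1}^N\big(\mathbb E[(R_{j,a}-1)1_{A_n}]\big)^2\le Le^{4L^2}.
$$

Take $N>Le^{4L^2}/\gamma^2$. Along a further subsequence, one fixed $\psi=\psi_a$ satisfies

$$
\Pr(D_n^{j\psi}\in A_n)\ge q-\gamma-o(1)\qquad(L<j\le2L).\tag{4}
$$

**Step 2: bounded odds confine the posterior.** Apply Lemma 1 to the functions $j\psi$ with $L\le j\le2L+1$. By Lemma 3(a), these perturbations change $\log\Lambda_{G'}$ by $o_P(1)$. With $\pi_n$ belonging to $G$, it follows that

$$
F_n(D_n^{j\psi})-b_n=\Phi_n(j)+o_P(1),\qquad\Phi_n(x)=F_n(D_n)-b_n+\log\pi_n(e^{x\eta_\psi}).
$$

The function $\Phi_n$ is convex, so $\{\Phi_n\le K+1\}$ is an interval. Call an integer *exceptional* if it lies in this interval but one of its two neighbors does not. At most two integers are exceptional. Hence some $j\in(L,2L]$ is exceptional with probability at most $2/L<\gamma$. Pass to a subsequence on which this $j$ is fixed.

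By (4), with probability at least $q-2\gamma-o(1)$, we have $|\Phi_n(j)|\le K+1$ and $j$ is not exceptional. On this event,

$$
\pi_n^{j\psi}(e^{\pm\eta_\psi})=e^{\Phi_n(j\pm1)-\Phi_n(j)}\le e^{2K+2}.
$$

Markov's inequality gives $\pi_n^{j\psi}(|\eta_\psi|>M)\le\alpha/4$. By Lemma 1(iii),

$$
\Pr\big(\Pi_G(|\eta_\psi|>M\mid D_n^{j\psi})\le\alpha/3\big)\ge q-2\gamma-o(1).\tag{5}
$$

**Step 3: transfer to an ANM.** Choose $s=\sum_i\big(u_ia_i+(u_i^2-1)c_i\big)\in\mathcal T_G$ with bounded $a_i$, and a bounded $\chi\in\mathcal T_G^\perp$, such that

$$
\|s-j\mathsf P_G\psi\|\le\gamma,\qquad\|\chi-j(1-\mathsf P_G)\psi\|\le\gamma.
$$

Put $\psi^*=j\psi-\chi$. Apply Lemma 1(iii) to the pair $j\psi,\psi^*$. By Lemma 3(a), the two resulting posteriors under $G$ differ by $o_P(1)$ in total variation. So the event

$$
E_n=\{\Pi_G(|\eta_\psi|>M\mid\text{data})<\alpha/2\}
$$

has probability at least $q-2\gamma-o(1)$ for the data $D_n^{\psi^*}$.

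Let $P_n$ be the local sequence defined by $(a_i,c_i)$. Dominated convergence gives $\sqrt n(\sqrt{p_n/p_0}-1)\to s/2$ in $L^2$. Therefore

$$
\sqrt n\;h\big(P_n,(1+\psi^*/\sqrt n)P_0\big)\to\|s-\psi^*\|/2\le\gamma,
$$

and $P_n^{\otimes n}(E_n)\ge q-3\gamma-o(1)$.

On $E_n$, the credible interval for $\eta_\psi$ lies in $[-M,M]$. However,

$$
\eta_\psi(P_n)\to\langle s,\psi\rangle\ge jc^2-\gamma>M.
$$

Thus $\mathrm{cov}_\alpha\le1-q+3\gamma$. Let $\gamma\to0$. ∎

### A.5 Proof of Theorem 2

**Step 1: the change in evidence.** Fix a centered $\psi\in\mathcal D$, and write $z=Z_n(\mathsf P_G\psi)$ and $\tau=\|\mathsf P_G\psi\|$. By calibration, contiguity and Lemma 1, the laws of $\eta_\psi$ under $\pi_n$ and $\pi_n^\psi$ approach $N(z,\tau^2)$ and $N(z+\tau^2,\tau^2)$, respectively.

Let $\chi$ be a compactly supported Lipschitz cutoff, and put $m_n=\int\chi\,dN(z+\tau^2,\tau^2)$. Evaluating $\pi_n(e^{\eta_\psi}\chi(\eta_\psi))$ in two ways gives

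$$
\pi_n(e^{\eta_\psi})\,\big(m_n+o_P(1)\big)=e^{z+\tau^2/2}\,m_n+o_P(1).
$$

Since $z$ is tight, a wide cutoff makes $m_n\ge1/2$ with probability arbitrarily close to one. Hence $\log\pi_n(e^{\eta_\psi})=z+\tau^2/2+o_P(1)$. Apply this to both graphs. With $\Delta=\mathsf P_G-\mathsf P_{G'}$, we obtain

$$
F_n(D_n^\psi)-F_n(D_n)=Z_n(\Delta\psi)+\tfrac12\langle\psi,\Delta\psi\rangle+o_P(1).\tag{6}
$$

**Step 2: an independent quadratic component.** Take a finite-dimensional space of centered functions in $\mathcal D$. Choose an orthonormal basis $(\psi_a)$ with $\langle\psi_a,\Delta\psi_b\rangle=\lambda_a1_{\{a=b\}}$. For fixed $\omega\ne0$, define

$$
X_n=(Z_n(\psi_a))_a,\qquad R_n=(Z_n(\Delta\psi_a-\lambda_a\psi_a))_a,
$$

$$
Q(x,r)=\sum_a\big(\tfrac12\lambda_ax_a^2+x_ar_a\big),\qquad W_n=e^{\mathrm i\omega(F_n-Q(X_n,R_n))}.
$$

By Lemma 1(i) and (6), the perturbation $\psi=\sum_ac_a\psi_a$ changes $(X_n,R_n,W_n)$ into $(X_n+c,R_n,W_n)+o_P(1)$.

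Let $(X,R,W)$ be any subsequential limit in law. Then $X$ is a standard normal vector. Le Cam's third lemma gives, for all $c$ and all bounded continuous $f$,

$$
\mathbb E\big[f(R,W)\,e^{c\cdot X-|c|^2/2}\big]=\mathbb Ef(R,W).
$$

By uniqueness of Laplace transforms, $X$ is independent of $(R,W)$.

For a standard normal $\xi$ and any real $r$, we have $|\mathbb Ee^{\mathrm i\omega(\lambda\xi^2/2+r\xi)}|\le(1+\omega^2\lambda^2)^{-1/4}$. Conditioning on $(R,W)$ therefore yields

$$
\limsup_n|\mathbb Ee^{\mathrm i\omega F_n}|\le\Big(1+\omega^2\sum_a\lambda_a^2\Big)^{-1/4}.
$$

**Step 3: divergence.** Since $\mathcal D$ is dense, the supremum of $\sum_a\lambda_a^2$ is the squared Hilbert–Schmidt norm of $\Delta$. This is infinite by Lemma 2. So $\mathbb Ee^{\mathrm i\omega F_n}\to0$ for every $\omega\ne0$. Esseen's concentration inequality and dominated convergence give

$$
\sup_b\Pr(|F_n-b|\le K)\le CK\int_{-1/K}^{1/K}|\mathbb Ee^{\mathrm i\omega F_n}|\,d\omega\to0.\qquad∎
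$$

### A.6 Proof of Proposition 1

The posterior factorizes over nodes. Each factor is the posterior of a Gaussian regression model whose design distribution is the $P_0$-law of the parents. Fix a node with $k$ parents and drop its index. Sums below run over observations. For a root, all functions are constants and no cutoff is needed.

Let $\mathbb H$ be the reproducing kernel Hilbert space of the prior. For a Matérn kernel it is the Sobolev space of order $\nu+k/2$. For either kernel, $\|f\|_{\mathbb H}\le C\|f\|_{L^2(dx)}$ whenever the Fourier transform of $f$ is supported in a fixed ball. In both cases of the proposition, $V$ is a Lipschitz function of Gaussian noise and so has Gaussian tails.

**Step 1: contraction.** Write $\|\cdot\|_4$ for the $L^4(P_0)$ norm, and consider the concentration function

$$
\varphi(\varepsilon)=\inf\{\|f\|_{\mathbb H}^2:\|f-f^0\|_4<\varepsilon\}-\log\Pi(\|f\|_4<\varepsilon).
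$$

On a unit cube, $-\log\Pi(\sup|f|<\varepsilon)$ is $O(\varepsilon^{-k/\nu})$ for the Matérn kernel and $O(\log^{k+1}(1/\varepsilon))$ for the squared exponential (van der Vaart and van Zanten, 2011). Outside a cube of radius $\log(1/\varepsilon)$, the expected $L^4(P_0)$ norm of $f$ is $o(\varepsilon)$. Symmetric convex sets are positively correlated under a centered Gaussian law (Royen, 2014). Covering the large cube by unit cubes shows that the second term of $\varphi$ is $O(\varepsilon^{-a})$ for some $a\in(0,1)$.

For the first term, use $f^0\chi(\cdot/R)$.

- In case (a), take a Schwartz function $\chi$ with compactly supported Fourier transform and $\chi(x)=1+O(|x|^N)$. With $R=C\varepsilon^{-1/N}$, the squared $\mathbb H$-norm is $O(\varepsilon^{-(k+2)/N})$. Choose $N$ large.
- In case (b), take $\chi\in C_c^\infty$ equal to one on the unit ball, and $R=\log(1/\varepsilon)$. The norm is polynomial in $R$.

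Thus $\varphi(\varepsilon_n)\le n\varepsilon_n^2$ for $\varepsilon_n=Cn^{-1/(2+a)}$, with one $a\in(0,1)$ for all nodes. Note that $n\varepsilon_n^3\to0$.

Theorem 2.1 of van der Vaart and van Zanten (2008) now gives $\Pi(\|f-f^0\|_4<2\varepsilon_n)\ge e^{-n\varepsilon_n^2}$. For each $K>1$, it also gives sets of prior mass at least $1-e^{-Kn\varepsilon_n^2}$ whose $3\varepsilon_n$-entropy is at most $6Kn\varepsilon_n^2$.

Hellinger distances in the regression model are at most $C(\|f-f'\|_4+|\sigma-\sigma'|)$. Near the truth, the Kullback–Leibler divergence and the second moment of the log likelihood ratio are $O(\|g\|_4^2+\kappa^2)$. These are the entropy and prior-mass hypotheses of Ghosal et al. (2000, Theorem 2.1 and Lemma 8.1). Their results give

$$
\Pi(\|w\|\le C\varepsilon_n\mid D_n)\to1\text{ in probability},\qquad\Pr\big(\text{node evidence}\ge e^{-Cn\varepsilon_n^2}\big)\to1.\tag{7}
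$$

Lemma 3(a) yields Assumption 2.

By (7) and Fubini's theorem, we also have a *removal rule*. Suppose an event involving the parameter and the data has probability $O(e^{-Kn\varepsilon_n^2})$ when the parameter follows the prior and the data follow its regression model. For large enough $K$, its posterior probability tends to zero in $P_0$-probability.

**Step 2: linearization.** For $\psi\in\mathcal D$, this node's component of $\mathsf P_G\psi$ is

$$
s=u\phi+(u^2-1)c,\qquad\phi=\mathbb E[u\psi\mid V_{\rm pa}],\qquad c=\tfrac12\mathbb E[(u^2-1)\psi].
$$

In case (a), $\phi$ is a trigonometric polynomial. Set $\phi_n=\phi\,\chi(\cdot/R_n)$, with $R_n=n^{1/(2N)}$ and $N$ large. Both $\|\phi_n\|_{\mathbb H}$ and the prior mean of $\sup|g\phi_n|$ are $O(R_n^{k+1})$, the latter by summing over unit cubes.

In case (b), $p_0$ is a positive Schwartz function, so $\phi\in C_c^\infty$. Set $\phi_n=\phi$. In both cases the $\phi_n$ are uniformly bounded, and

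$$
\|\phi_n-\phi\|=O(n^{-1/2}),\qquad\varepsilon_n\|\phi_n\|_{\mathbb H}\to0,\qquad\mathbb E_\Pi\sup|g\phi_n|=O(\sqrt n\,\varepsilon_n).
$$

Let $\xi_n(f)\sim N(0,\|\phi_n\|_{\mathbb H}^2)$ be the linear functional associated with $\phi_n$ in the Cameron–Martin formula. The log likelihood ratio of $\theta=(g,\kappa)$ is

$$
\ell_n(\theta)=-n\kappa-\tfrac12e^{-2\kappa}\sum(u-g)^2+\tfrac12\sum u^2.
$$

Let $\Gamma_n$ be the set on which the following inequalities hold, with constants chosen successively:

1. $\|w\|\le C\varepsilon_n$ and $\ell_n\ge-Cn\varepsilon_n^2$;
2. $\sup|g\phi_n|\le C\sqrt n\,\varepsilon_n$ and $|\xi_n|\le C\sqrt n\,\varepsilon_n\|\phi_n\|_{\mathbb H}$;
3. $\sum w^2\le Cn\varepsilon_n^2$ and $|\sum g\phi_n-n\langle g,\phi_n\rangle|\le Cn^{3/2}\varepsilon_n^3$;
4. $|\sum u\bar g|\le Cn\varepsilon_n^2$.

This set has posterior mass $1-o_P(1)$. Item 1 follows from (7), and the others follow from the removal rule. For item 2, use Gaussian concentration. For item 3, use Bernstein's inequality and $|g\phi_n|\le C\sqrt n\,\varepsilon_nw$. For item 4, given the design and parameter, $\sum u\bar g$ is normal with mean and variance at most $C\sum w^2$.

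Put $\zeta=\sqrt n\,(\langle g,\phi_n\rangle+2c\kappa)$. When every node lies in its set $\Gamma_n$, (3) gives

$$
\eta_\psi=\sum_{i=1}^d\zeta_i+O(\sqrt n\,\varepsilon_n^2+\varepsilon_n+n\varepsilon_n^3)=\sum_{i=1}^d\zeta_i+o(1).\tag{8}
$$

The same bounds give $\langle g,\phi_n\rangle=O(\varepsilon_n)$. We also have, uniformly on $\Gamma_n$,

$$
\sum(u-g)^2-\sum u^2=O_P(n\varepsilon_n^2\log n)=o_P(\sqrt n).\tag{9}
$$

The upper bound in (9) follows from item 1 and the formula for $\ell_n$. For the lower bound, the left side is at least $-2|\sum u\bar g|-(\max u^2)\sum w^2$.

**Step 3: change of variables.** For fixed $x\in\mathbb R$, let $\theta_x=(g-x\phi_n/\sqrt n,\ \kappa-xc/\sqrt n)$. Expanding $\ell_n$ with item 3 and (9) gives, uniformly on $\Gamma_n$,

$$
\ell_n(\theta_x)-\ell_n(\theta)=x\big(\zeta-Z_n(s)\big)-\tfrac12x^2\|s\|^2+o_P(1).\tag{10}
$$

The prior density ratio for this shift is $1+o(1)$. This follows from the Cameron–Martin formula, item 2 and continuity of the scale density. Write $\pi$ for the node posterior. For measurable $B\subset\Gamma_n$,

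$$
\pi(\{\theta_x:\theta\in B\})=\int_BJ_x\,d\pi,
$$

where $\log J_x$ has the expansion (10).

Taking $B=\Gamma_n$ and $x=\pm1$ shows that $\zeta-Z_n(s)$ is tight under $\pi$. Thus each $J_x$ is bounded away from zero in posterior probability. For $B=\{\theta\in\Gamma_n:\theta_{-x}\notin\Gamma_n\}$, we have $\int_BJ_{-x}\,d\pi\le\pi(\Gamma_n^c)$, so $\pi(B)\to0$. Consequently $\pi(\{\theta_x:\theta\in\Gamma_n\})\to1$, which means that

$$
\int_{\Gamma_n}e^{x(\zeta-Z_n(s))}\,d\pi\to e^{x^2\|s\|^2/2}\quad\text{in probability}.
$$

The posterior law of $\zeta-Z_n(s)$ therefore tends to $N(0,\|s\|^2)$. The nodes are independent under the posterior and their scores are orthogonal. Equation (8) now proves calibration. ∎

### A.7 Proof of Theorem 3 and Corollary 1

**Graph weights.** Let $p_0^G(v)=\prod_ip_0(v_i\mid v_{\mathrm{pa}_G(i)})$. The evidence $\Lambda_G$ equals $\prod_r(p_0^G/p_0)(V^{(r)})$ times $d$ node evidences, each of expectation one.

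If $p_0^G\ne p_0$, Markov's inequality and the law of large numbers give $\Lambda_G\le e^{-cn}$ with probability tending to one, for some $c>0$. Otherwise $G$ is compatible, and (7) gives $\Lambda_G\ge e^{-Cn\varepsilon_n^2}$. So incompatible graphs have vanishing weight. Proposition 1(a) and Theorem 2 apply to each of the finitely many compatible pairs. Hence $\Pi(\hat G_n\mid D_n)\to1$.

**Mechanisms.** Fix a compatible graph, a node with $k\ge1$ parents, a compact ball and $\gamma\in(0,1)$. The prior has $C^k$ sample paths. By Gaussian concentration and the removal rule, we may assume that the $C^k$ norm of $g$ on a slightly larger ball is at most $C\sqrt n\,\varepsilon_n$.

On any small ball of volume $\gamma/(\sqrt n\,\varepsilon_n)$ centered in the original ball, $g$ is then within $C\gamma$ of a polynomial of degree less than $k$. By (7), the part of this small ball where $|g|>\gamma$ has volume $O(\varepsilon_n^2/\gamma^2)$. This is eventually less than half its volume.

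A polynomial of fixed degree that is bounded by $b$ on half a ball is bounded by $Cb$ on the whole ball (Brudnyi and Ganzburg, 1973). Thus $|g|\le C\gamma$ throughout the original ball. The mechanisms therefore converge locally uniformly in posterior probability. Root mechanisms and noise scales converge by (7).

**Counterfactuals.** Induction along the graph gives $\mathcal Y(v,t;G,\theta)\to y_G^t$ in posterior probability. The factor $p_\theta(v)$ in (1) is uniformly bounded and converges to $p_0(v)>0$. This proves Theorem 3.

**The benchmark.** Relabeling preserves $P_0$ and the prior, and acts transitively on the six graphs. Hence $\Pr(\Pi(G\mid D_n)>1-\gamma)\to1/6$ for each of them and each $\gamma\in(0,1/2)$. This gives the limit $\delta_A$.

The event that $\Pi(G\mid D_n)>1-\gamma$ infinitely often has probability at least $1/6$. It is invariant under finite permutations of the observations, so the Hewitt–Savage law gives it probability one. ∎

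### A.8 Proof of Proposition 2

(a) At a non-root node of a complete DAG, choose linearly independent $\phi_1,\dots,\phi_N\in C_c^\infty$. By (7) and Section A.7, the GP posterior concentrates on

$$
E=\{|\langle g,\phi_j\rangle|\le C\varepsilon_n\text{ for all }j\le N\}.
$$

The contribution of $E$ to the node evidence has expectation $\Pi(E)$. This is $O(\varepsilon_n^N)$, because the $N$ inner products form a nondegenerate Gaussian vector under the prior. Since $N$ is arbitrary, the GP evidence decays faster than every power of $n$ in probability.

By Laplace's approximation, the affine evidence decays only polynomially. The GP components are therefore negligible. The affine models on complete DAGs parametrize the same regular Gaussian family near $P_0$. Their evidence ratios converge to the ratios of their induced prior densities at $P_0$, which are positive. Other graphs are eliminated as in Section A.7.

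(b) The second representation is

$$
Y=\sin X+\cos X+(U_T+U_Y),\qquad T=\tfrac12(Y+\sin X-\cos X)+\tfrac12(U_T-U_Y).
$$

Its noises are independent Gaussians. Both representations satisfy Proposition 1(b), and none of their non-root mechanisms is affine.

At each such node, the best affine fit has strictly larger residual variance than the true mechanism. Maximizing the affine likelihood shows that its evidence is at most $e^{-cn}$ with probability tending to one. By (7), it is negligible. The log odds thus equal those of the GP prior up to a constant and $o_P(1)$, and Theorem 2 applies.

(c) With probability tending to one, compatible graphs satisfy $-Cn\varepsilon_n^2\le\log\Lambda_G\le\log n$, and incompatible graphs satisfy $\log\Lambda_G\le-cn$. Since $n\varepsilon_n^2=o(\sqrt n)$, the factor $\Lambda_G^{1/\sqrt n}$ tends to one in the first case and to zero in the second. ∎

## Appendix B: Related Works

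**Bayesian causal inference.** Han et al. (2026) prove the prior-almost-sure limit discussed in Section 1. Our results concern specified distributions and do not contradict it. Flaxman et al. (2026) describe a related prior-weighted limit for causal explanations.

For linear Gaussian models, Geiger and Heckerman (2002) construct priors with equal evidence on equivalent graphs. Lungu et al. (2026) show that bivariate posterior odds converge to a prior-dependent constant. The last step of Proposition 2(a) is this parametric calculation.

GP networks were introduced by Friedman and Nachman (2000), and Giudice et al. (2023) examine their score equivalence numerically. Dhir et al. (2024) show that flexible priors can distinguish causal directions and study the prior-averaged error. Our theorems concern distributions at which both graphs are exactly correct.

**Unstable model probabilities.** Random limiting weights occur in the phylogenetic star paradox (Steel and Matsen, 2007). Yang and Zhu (2018) and Huggins and Miller (2023) obtain collapse between equally misspecified parametric models. Here both models are correctly specified, and collapse comes from their tangent spaces.

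Poor local coverage after consistent model selection is also well known (Leeb and Pötscher, 2005). Theorem 1 assumes no selection rule or sparsity structure, and its intervals condition on the correct graph.

**Proof techniques.** Using small perturbations to bound fluctuations from below follows Chatterjee (2019). Removing common sinks is a device from ANM identifiability proofs (Peters et al., 2014). The change of variables in Section A.6 follows Castillo and Rousseau (2015). To our knowledge, Lemmas 1 and 2 and the resulting trade-off are new.
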